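# A Short Convergence Proof and a Correction for the Modified Conjugate Descent Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aji et al. state that their modified conjugate descent projection method satisfies $\liminf_k\|H(x_k)\|=0$ for every solvable, monotone, Lipschitz equation $H(x)=0$ on a closed convex set. We show by a one-dimensional example that this statement is false. Its proof needs the weights $L_k$ in the search direction to stay away from zero, and they need not. We prove the conclusion, and convergence of the whole sequence, under the weaker extra condition $\sum_k L_k^4=\infty$. The proof consists of one inequality for a single iteration. If the weights are given a positive floor, the original assumptions suffice.

## I. INTRODUCTION

We consider the constrained system

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is a nonempty closed convex set and $H:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous. Systems of this kind are used, for instance, in sparse signal recovery [2].

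Solodov and Svaiter [3] introduced the hyperplane projection technique for monotone equations, and Wang et al. [4] applied it under convex constraints. Yuan et al. [5] formed a search direction as a convex combination of $-H(x_k)$ and a Liu–Storey term, with a weight $L_k\in(0,1]$ computed from the iterates. Aji et al. [1] substituted a conjugate descent term and called the resulting algorithm MCDPM. Their main result [1, Theorem 1] asserts that, whenever (1) has a solution, the iterates satisfy

$$\liminf_{k\to\infty}\|H_k\|=0,\qquad H_k:=H(x_k). \tag{2}$$

Unified analyses of such methods were given by Gonçalves and Menezes [6] and by Ou and Li [7]. Jin et al. [8] and Hamiss et al. [9] gave concise convergence proofs, some of which need only continuity of $H$. Recently, Kimiaei et al. [10] obtained a best-iterate residual bound of order $N^{-1/2}$ after $N$ steps. These analyses rest on a uniform descent condition, $H_k^Td_k\le -c\|H_k\|^2$ with $c>0$ independent of $k$.

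The direction $d_k$ of MCDPM satisfies only $H_k^Td_k=-L_k\|H_k\|^2$. The proof in [1] treats this as uniform descent when it bounds $\|d_k\|$ and the step length from below. The gap cannot be closed: **Theorem 1 of [1] is false as stated** (Theorem 2 below), so we do not prove it in its published form. We prove instead that, for every solution $\bar x$ and a constant $\kappa>0$,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\kappa L_k^4\|H_k\|^2 .$$

Summation gives (2) as soon as $\sum L_k^4=\infty$. This includes every run to which the argument of [1] applies.

The global convergence proofs in [1], [8], [9] first establish boundedness of several sequences, then show that the steps tend to zero, and then draw the conclusion, usually by contradiction. Our proof of (2) needs none of these stages. It bounds the step and the trial residual by multiples of $\|H_k\|$, and the scales cancel.

The ingredients are classical. The backtracking and projection estimates come from the line of work begun in [3]. For a fixed descent constant, similar combinations give rates of convergence (see [8, Theorem 4.2] and [10]), and we claim no novelty for the estimate in that case. The summed inequality is an analogue of Zoutendijk's condition [11, Theorem 3.2]. We have not found the counterexample or the fourth-power criterion in the literature.

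Section II describes the algorithm and proves the convergence result. Section III contains the counterexample and shows that the exponent 4 is optimal for the class of directions treated. Section IV concludes.

## II. ALGORITHM AND CONVERGENCE RESULT

We first fix the projection, the direction and the algorithm.

**Definition 1:** For $x\in\mathbb R^n$, let $P_\Omega(x)$ be the point of $\Omega$ nearest to $x$.

We use the standard inequality

$$\|P_\Omega(x)-P_\Omega(y)\|\le\|x-y\|. \tag{3}$$

Given $\chi\in(0,1)$ and weights $\lambda_k\in(0,1]$ with $\lambda_0=1$, put $d_0=-H_0$ and, for $k\ge1$,

$$d_k=-\lambda_kH_k+(1-\lambda_k)w_k,\qquad w_k=\frac{(H_k^Tv_k)\,d_{k-1}-(H_k^Td_{k-1})\,v_k}{D_k}, \tag{4}$$

where $D_k>0$ and $D_k\ge2\chi\|d_{k-1}\|\|v_k\|$. The conjugate descent choice is

$$v_k=H_k,\qquad D_k=\max\{2\chi\|d_{k-1}\|\|H_k\|,\,-d_{k-1}^TH_{k-1}\}.$$

The Liu–Storey choice $v_k=H_k-H_{k-1}$ is covered as well.

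MCDPM takes $\lambda_k=L_k$. With $s=x_k-x_{k-1}$ and $y=H_k-H_{k-1}$, this weight is $\|y\|^2/y^T\hat s$, where $\hat s=s+(1+\max\{0,-s^Ty/\|y\|^2\})y$. Monotonicity gives $s^Ty\ge0$, so

$$L_k=\frac{\|y\|^2}{s^Ty+\|y\|^2}. \tag{5}$$

We set $L_k=1$ when $k=0$ or $y=0$.

**Algorithm 1**

**Step 0.** Take $x_0\in\Omega$, $\gamma\in(0,2)$, $\beta\in(0,1)$, $\sigma>0$, and set $k=0$.

**Step 1.** Stop if $H_k=0$.

**Step 2.** Form $d_k$ by (4).

**Step 3.** Let $\alpha_k$ be the first $\alpha$ in $1,\beta,\beta^2,\dots$ for which
$$-H(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{6}$$

**Step 4.** With $z_k=x_k+\alpha_kd_k$ and $g_k=H(z_k)$, put
$$x_{k+1}=P_\Omega(x_k-\gamma\zeta_kg_k),\qquad \zeta_k=\frac{g_k^T(x_k-z_k)}{\|g_k\|^2}. \tag{7}$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1:** We have taken the stopping tolerance to be zero and settled two points in the text of [1]. First, $L_k$ is written there in terms of $x_{k+1}-x_k$, which is unknown when $d_k$ is formed. We use the last completed step. Second, Step 4 there has a shortcut that accepts $z_k$ as the next iterate. The analysis in [1] treats only the update (7), and so do we. The counterexample depends on neither decision (Remark 2).

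The assumptions are those of [1].

$(G_1)$ $(H(x)-H(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

$(G_2)$ $\|H(x)-H(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y\in\mathbb R^n$.

$(G_3)$ Problem (1) has a solution.

**Lemma 1:** The direction (4) satisfies, with $b=1/\chi$,

$$H_k^Td_k=-\lambda_k\|H_k\|^2,\qquad \|d_k\|\le b\|H_k\|. \tag{8}$$

**Proof:** The case $k=0$ is clear. For $k\ge1$, the numerator of $w_k$ is orthogonal to $H_k$ and has norm at most $2\|H_k\|\|v_k\|\|d_{k-1}\|$. Hence $H_k^Tw_k=0$ and $\|w_k\|\le\|H_k\|/\chi$. Both claims follow, since $d_k$ is a convex combination of $-H_k$ and $w_k$. □

**Theorem 1:** Assume $(G_1)$–$(G_3)$. Run Algorithm 1 with (4), or with any directions satisfying (8) for some $\lambda_k\in(0,1]$ and a fixed $b\ge1$. Put

$$c=\min\Big\{1,\frac{\beta}{b(L+\sigma)}\Big\},\qquad \kappa=\gamma(2-\gamma)\Big(\frac{\sigma c^2}{1+Lb}\Big)^2 .$$

Whenever $H_k\ne0$, Steps 3 and 4 are well defined, and every solution $\bar x$ of (1) satisfies

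$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\kappa\lambda_k^4\|H_k\|^2. \tag{9}$$

If the run is infinite and $\sum\lambda_k^4=\infty$, then (2) holds and $\{x_k\}$ converges to a solution.

**Proof:** By $(G_2)$ and (8),

$$-H(x_k+\alpha d_k)^Td_k\ge\lambda_k\|H_k\|^2-L\alpha\|d_k\|^2 .$$

Since $\|d_k\|\le b\|H_k\|$, the test (6) therefore accepts any trial step whose length $\alpha\|d_k\|$ is at most $\lambda_k\|H_k\|/(b(L+\sigma))$. The first trial has length $\|d_k\|\ge\lambda_k\|H_k\|$, by (8) and Cauchy–Schwarz, and each rejection multiplies the length by $\beta$. So the search ends, with $\|x_k-z_k\|\ge c\lambda_k\|H_k\|$. Now (6) and $(G_2)$ give, respectively,

$$g_k^T(x_k-z_k)\ge\sigma\|x_k-z_k\|^2\ge\sigma c^2\lambda_k^2\|H_k\|^2,\qquad \|g_k\|\le(1+Lb)\|H_k\|. \tag{10}$$

In particular $g_k\neq0$ and $\zeta_k>0$. By $(G_1)$ we have $g_k^T(z_k-\bar x)\ge0$, that is, $g_k^T(x_k-\bar x)\ge\zeta_k\|g_k\|^2$. Applying (3) and expanding the square,

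$$\|x_{k+1}-\bar x\|^2\le\|x_k-\gamma\zeta_kg_k-\bar x\|^2\le\|x_k-\bar x\|^2-\gamma(2-\gamma)(\zeta_k\|g_k\|)^2. \tag{11}$$

Dividing the first estimate in (10) by the second gives $\zeta_k\|g_k\|\ge\sigma c^2\lambda_k^2\|H_k\|/(1+Lb)$. This proves (9). Summing (9),

$$\kappa\sum_k\lambda_k^4\|H_k\|^2\le\|x_0-\bar x\|^2, \tag{12}$$

so $\sum\lambda_k^4=\infty$ implies (2).

For the last assertion, $\{x_k\}\subseteq\Omega$ is bounded by (9), so by (2) a subsequence converges to a solution. By (9), the distance from $x_k$ to that solution is nonincreasing, and hence tends to zero. □

A positive floor on the weight restores the published claim under the published assumptions. Clipping a spectral parameter in this way is a common safeguard; see, for example, [9].

**Corollary 1:** Assume $(G_1)$–$(G_3)$, fix $\ell\in(0,1]$, and use $\lambda_k=\max\{L_k,\ell\}$ in (4). Then Algorithm 1 stops at a solution or converges to one. For every solution $\bar x$, after $N\ge1$ iterations,

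$$\min_{k<N}\|H_k\|\le\frac{\|x_0-\bar x\|}{\ell^2\sqrt{\kappa N}} .$$

**Proof:** Apply Theorem 1 and (12) with $\lambda_k\ge\ell$. □

The weights can also be left unchanged in several natural cases. Case (a) below contains the uniform descent assumed in the proof in [1].

**Corollary 2:** Assume $(G_1)$–$(G_3)$ and consider an infinite run with $\lambda_k=L_k$. Then $\{x_k\}$ converges to a solution, and (2) holds, under any one of these conditions:

(a) $\sum L_k^4=\infty$, as is the case when $L_k\not\to0$;

(b) $H$ is strongly monotone;

(c) $H$ is continuously differentiable, and $H'(x)$ is nonsingular at each $x\in\Omega$ with $H(x)\ne0$.

**Proof:** Case (a) is Theorem 1. In the other cases we may therefore suppose $L_k\to0$. Write $s_k=x_{k+1}-x_k$ and $y_k=H_{k+1}-H_k$. For large $k$ we have $y_k\ne0$, and (5) gives $L_{k+1}\ge\|y_k\|/(\|s_k\|+\|y_k\|)$. Thus $\|y_k\|/\|s_k\|\to0$, which is impossible in case (b).

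In case (c), (3) gives $\|s_k\|\le\gamma\zeta_k\|g_k\|$, which tends to zero by summing (11). Pass to a subsequence with $x_k\to\hat x\in\Omega$ and $s_k/\|s_k\|\to u$. Then $\|u\|=1$ and $H'(\hat x)u=\lim y_k/\|s_k\|=0$. Hence $H(\hat x)=0$, and (9) with $\bar x=\hat x$ shows that the whole sequence converges to $\hat x$. □

## III. EXAMPLES

Two test problems show what the hypothesis $\sum\lambda_k^4=\infty$ is needed for. Both are analyzed exactly.

**Problem 1:** $n=1$, $\Omega=\mathbb R$, and

$$H(x)=\begin{cases}(1+x^3)/8,&|x|\le1,\\ (1+x)/8,&|x|>1.\end{cases}$$

This function is strictly increasing, has Lipschitz constant $3/8$, and vanishes at $-1$.

**Problem 2:** $n=2$, $\Omega=\mathbb R^2$, and $H(x)=Jx$, where $J$ is the rotation through a right angle. Here $x^TJx=0$ and $\|Jx\|=\|x\|$ for all $x$.

Both problems satisfy $(G_1)$–$(G_3)$.

### A. FAILURE OF THE PUBLISHED STATEMENT

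**Theorem 2:** Apply Algorithm 1 with $\lambda_k=L_k$ to Problem 1, starting from $x_0=1$. For all admissible $\gamma,\beta,\sigma,\chi$, we have $H_k>1/8$ for every $k$. Thus (2) fails.

**Proof:** In one dimension $w_k=0$ and $\zeta_kg_k=x_k-z_k$. Therefore

$$x_k-x_{k+1}=\gamma\alpha_kL_kH_k,\qquad 0<\gamma\alpha_k<2. \tag{13}$$

We show by induction that $0<x_k/2<x_{k+1}<x_k\le1$. For $k=0$ this follows from $L_0=1$ and $H_0=1/4$.

Suppose $0<x_{k-1}/2<x_k<x_{k-1}\le1$. Then $1/8<H_k\le1/4$, and (5) gives

$$0<L_k\le\frac{H_k-H_{k-1}}{x_k-x_{k-1}}\le\frac38x_{k-1}^2 .$$

By (13),

$$0<x_k-x_{k+1}<\frac3{16}x_{k-1}^2\le\frac3{16}x_{k-1}<\frac38x_k .$$

This completes the induction. All iterates are positive, so $H_k>H(0)=1/8$. □

The example includes the parameters used in the experiments of [1], and a stopping tolerance below $1/8$ is never met. By Corollary 2(a), $L_k\to0$, so uniform descent fails on this run too.

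**Remark 2:** The conventions in Remark 1 do not affect Theorem 2. Accepting $z_k$ as the next iterate amounts to taking $\gamma=1$ in (13) at that step.

Suppose instead that $L_k$, for $k\ge1$, is defined implicitly from the pair $x_k,x_{k+1}$. If $0<x_k\le1$, then (13) gives $0<x_k-x_{k+1}<1/2$, so $m:=\max\{x_k,|x_{k+1}|\}\le1$. Then $L_k\le3m^2/8$, and (13) improves to $x_k-x_{k+1}<3m/16$. If $x_{k+1}\le0$, the left side would be at least $m$. So the iterates again stay in $(0,1]$.

**Remark 3:** The shortcut cannot be allowed for every $z_k\in\Omega$, even with weights bounded below. On Problem 2 we have $L_k=1$ and $d_k=-Jx_k$, so $\|z_k\|^2=(1+\alpha_k^2)\|x_k\|^2$. Accepting $z_k$ would increase the residual at every step.

### B. OPTIMALITY OF THE EXPONENT

The next result concerns the general directions (8) allowed in Theorem 1, not the particular formula (4).

**Proposition 1:** Let $\lambda_k\in(0,1]$ satisfy $\sum\lambda_k^4<\infty$. On Problem 2, the directions $d_k=x_k-\lambda_kJx_k$ satisfy (8) with $b=\sqrt2$. With these directions and any $x_0\ne0$, Algorithm 1 gives $\inf_k\|H_k\|>0$.

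**Proof:** The relations (8) follow from $x_k\perp Jx_k$. Let $x_k\neq0$. The left side of (6) equals $\lambda_k\|x_k\|^2$ for every $\alpha$, and $\|d_k\|\ge\|x_k\|$. Hence $\alpha_k\le\lambda_k/\sigma$. Also,

$$\|g_k\|=\|z_k\|>\|x_k\|,\qquad g_k^T(x_k-z_k)=\alpha_k\lambda_k\|x_k\|^2 .$$

Since $g_k^Tz_k=0$ and $\Omega=\mathbb R^2$, (11) is an equality for $\bar x=0$. It reads

$$\|x_{k+1}\|^2=(1-\varepsilon_k)\|x_k\|^2,\qquad \varepsilon_k=\gamma(2-\gamma)\alpha_k^2\lambda_k^2\frac{\|x_k\|^2}{\|z_k\|^2}.$$

We have $0<\varepsilon_k<1$ and $\varepsilon_k\le\lambda_k^4/\sigma^2$. Therefore $\prod_k(1-\varepsilon_k)>0$, and $\|H_k\|=\|x_k\|$ stays away from zero. □

## IV. CONCLUSION

The convergence theorem of [1] does not hold under $(G_1)$–$(G_3)$ alone, because the weight $L_k$ can collapse where $H$ is flat but nonzero. Under these assumptions the one-step inequality (9) does hold, and it yields convergence to a solution whenever the fourth powers of the weights have infinite sum. For directions constrained only by (8), with $b\ge\sqrt2$, this condition on the weights cannot be weakened. The published weights suffice when $H$ is also strongly monotone, or is continuously differentiable with nonsingular Jacobian at the non-solution points of $\Omega$. Replacing $L_k$ by $\max\{L_k,\ell\}$ gives convergence under $(G_1)$–$(G_3)$ alone.
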